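\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noline]{algorithm2e}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\Desc}{\mathsf{Descend}}
\DeclareMathOperator{\last}{last}

\title{Subsampling Methods with Second-Order Results\\ at Any Probability of Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling methods are often analyzed under the sole requirement that each model be accurate with probability $p$. In this setting, Bergou, Diouane, Kunc, Kungurtsev and Royer showed that an approximate second-order stationary point is reached in $\mathcal{O}(p^{-1}\epsilon^{-3/2})$ expected iterations, provided every sample contains all but a fraction $\mathcal{O}(\epsilon^{3/2})$ of the data. Later analyses replace this condition by restrictions on $p$ or on the errors in function values.

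We obtain the same bound for every $p>0$ with no condition on the sample fraction and none on the inaccurate models. Instead, each model is evaluated at $q\le 4/p$ points chosen in advance, and accuracy refers to all of them. We then find the exact trade-off between $p$ and $q$. If $p>1/(2q+1)$, then $\mathcal{O}(\epsilon^{-3/2}\log(1/\epsilon))$ iterations suffice. If $p\le 1/(2q+1)$, every method needs $2^{\Omega(1/\epsilon)}$ iterations.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the problem
\begin{equation}\label{eq:prob}
\min_{x\in\real^n} f(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where the $f_i$ are twice continuously differentiable and possibly nonconvex. When $N$ is too large for $f$ to be evaluated, one draws at each iteration a sample $\cS\subset\{1,\dots,N\}$ and works with the model
\[
\hat f(x;\cS):=\frac{1}{|\cS|}\sum_{i\in\cS}f_i(x).
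\]
As in the literature on probabilistic models~\cite{BSV}, we only ask that the model be accurate with probability at least $p$, given the past. It may be biased, and its law may depend on the whole history of the run.

Our starting point is the main theorem of Bergou et al.~\cite[Theorem 4.3]{BDKKR}. For every $p\in(0,1]$, their line-search method ALAS reaches a gradient of norm $\mathcal{O}(\epsilon)$ and Hessian eigenvalues above $-\mathcal{O}(\epsilon^{1/2})$ in $\mathcal{O}(p^{-1}\epsilon^{-3/2})$ expected iterations. To limit the harm done by inaccurate models, the theorem requires
\begin{equation}\label{eq:fraction}
1-\frac{|\cS_k|}{N}=\mathcal{O}\Big(\frac{p}{1-p}\,\epsilon^{3/2}\Big).
\end{equation}
For fixed $p<1$, almost all of the data must therefore be used at every iteration. Moreover, the component derivatives are bounded in~\cite{BDKKR}, so \eqref{eq:fraction} puts the gradient and Hessian of \emph{every} model within $\mathcal{O}(\epsilon^{3/2})$ of the true ones. Models that really mislead the algorithm are not covered.

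Other analyses avoid~\eqref{eq:fraction} through different restrictions. Exact function values are used in~\cite{CS,GRVZ}. The first-order analysis of~\cite{BCMS} tolerates arbitrary errors, but needs $p$ close enough to one. Scheinberg and Xie~\cite{SX1} obtain the second-order rate $\mathcal{O}(\epsilon^{-3/2})$ for $p>1/2$ and subexponential errors in function values. Berahas, Bollapragada and Dong~\cite{BBD} analyze a negative curvature step search under conditions of the same kind. The framework of~\cite{SX2} allows $p<1/2$, but it concerns first-order stationarity, and the function errors must have small mean and finite variance. A corrupted majority is the subject of list-decodable learning~\cite{CSV}. In that area, nonconvex problems have been treated for noise that does not depend on the query point~\cite{DKPT}, and the federated scheme of~\cite{LiD} keeps several candidates among which the data sources vote.

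In this paper, we remove~\eqref{eq:fraction} without restricting the inaccurate models in any way. We rely on a feature of subsampling that line searches also exploit: one sample can be evaluated at several points. Suppose that each model is evaluated at $q$ points selected before the sample is drawn, and that it is accurate at all of them with probability at least $p$. We prove three results.
\begin{enumerate}
\item For every $p\in(0,1]$, some $q\le 4/p$ gives $\mathcal{O}(p^{-1}\epsilon^{-3/2})$ expected iterations (Theorem~\ref{th:main}).
\item For every $q$ and every $p>1/(2q+1)$, $\mathcal{O}(\epsilon^{-3/2}\log(1/\epsilon))$ expected iterations suffice. One can also stop and return a list of bounded length that contains a stationary point with high probability (Theorem~\ref{th:threshold}).
\item For $p\le1/(2q+1)$, every method needs $2^{\Omega(1/\epsilon)}/q$ expected iterations (Theorem~\ref{th:lower}).
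\end{enumerate}
With two points per model, for instance, the threshold is $1/5$. Our notion of accuracy differs from that of~\cite{BDKKR}, which involves two consecutive iterates. Proposition~\ref{prop:alas} shows that under the latter notion, condition~\eqref{eq:fraction} cannot simply be dropped.

Section~\ref{sec:algo} presents the two algorithms, and Section~\ref{sec:decrease} establishes the properties on which their analysis rests. The complexity bounds are in Section~\ref{sec:wcc}, and Section~\ref{sec:conc} lists open questions. We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces.

\section{Subsampling methods with several candidate points}\label{sec:algo}

At iteration $k=1,2,\dots$, a method selects a set $Q_k$ of at most $q$ points. A sample $\cS_k$ is then drawn, and the model and its first two derivatives are evaluated on $Q_k$. Every sample thus counts as one iteration.

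Given a tolerance $\epsilon>0$ and a bound $M>0$ on the Lipschitz constant of $\nabla^2f$, we set
\[
r:=\frac13\sqrt{\frac{\epsilon}{M}},\qquad u:=\frac{Mr^3}{8}=\frac{\epsilon^{3/2}}{216\sqrt M}.
\]
For a triple $z=(a,g,H)$ made of a scalar, a vector and a symmetric matrix, let
\[
|z|:=\max\Big\{\frac{|a|}{Mr^3},\frac{\|g\|}{Mr^2},\frac{\|H\|}{Mr}\Big\},\qquad
\chi(z):=\max\Big\{\frac{\|g\|}{Mr^2},\frac{-\lambda_{\min}(H)}{Mr}\Big\}.
\]
The function $\chi$ is $1$-Lipschitz for the norm $|\cdot|$. We write $J(x):=(f(x),\nabla f(x),\nabla^2f(x))$, and $J(x;\cS)$ for the corresponding triple of the model. The \emph{report} of iteration $k$ is the map $x\mapsto J(x;\cS_k)$ on $Q_k$. The distance between two such maps $Z,Z'$ on the same set is $\max_x|Z(x)-Z'(x)|$.

Both algorithms use the next two operations. Ties are broken by fixed measurable rules.

\paragraph{Lists.} The procedure $\List(Q,t)$ depends on integers $\ell,\beta\ge1$ and a tolerance $\kappa$. It performs $b=\beta t$ iterations with $Q_k=Q$. A report is \emph{heavy} if more than $b/(\ell+1)$ of the $b$ reports lie within distance $2\kappa$ of it. The procedure returns a maximal family of heavy reports with pairwise distances larger than $4\kappa$. This is a list version of the majority selection of Nemirovski and Yudin~\cite{NY}.

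\paragraph{Steps.} The \emph{step from $x$ with $z=(a,g,H)$} leads to $x+s$, where $s$ is a global minimizer of $g^\top s+\frac12s^\top Hs$ subject to $\|s\|\le r$. By~\cite[Corollary 7.2.2]{CGT}, there is $\lambda\ge0$ such that
\begin{equation}\label{eq:kkt}
(H+\lambda I)s=-g,\qquad H+\lambda I\succeq0,\qquad \lambda(r-\|s\|)=0.
\end{equation}
The step is \emph{final} if $\lambda\le Mr$. We take this step and its test from Shen et al.~\cite{SZFR}, and use it in place of a line search.

\medskip
In Algorithm~\ref{alg:one}, each listed report picks the candidate that it finds best and moves from there. The idea of such a vote appears in~\cite{LiD}. Since a list may miss the accurate reports, older candidates are brought back at every dyadic scale, with a confidence that grows with the scale. Checkpoints of this type go back to coding for noisy interactive communication~\cite{Sch}.

\begin{algorithm}[ht]
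\textbf{Initialization}: Choose $x_0$, $\epsilon$, $M$, $\ell$ and $\beta$. Set $\kappa=1/90$.
\begin{enumerate}
\item $\Round(Q,t)$: call $\List(Q,t)$. For each listed report $Z$, find the point $x\in Q$ with the lowest reported value, and take the step from $x$ with $Z(x)$. Return the points obtained, or $\{x_0\}$ if the list is empty.
\item $\Desc_0(X)$: return $\Round(X,4)$.
\item $\Desc_\nu(X)$ for $\nu\ge1$: perform twice the two assignments
\[
Y\leftarrow\Desc_{\nu-1}(X),\qquad X\leftarrow\Round(X\cup Y,\nu+4),
\]
then return $X$.
\item \textbf{Main loop}: for $\nu=0,1,\dots$, compute $X=\Desc_\nu(\{x_0\})$, then perform one iteration with $Q_k=X$.
\end{enumerate}
\caption{Descent with checkpoints ($q=2\ell$ points per model).}\label{alg:one}
\end{algorithm}

Algorithm~\ref{alg:one} compares all of its candidates on the same model. Near the threshold this is no longer possible, because a list can have $2q$ elements while a model is evaluated at $q$ points only. Algorithm~\ref{alg:two} therefore records implications between candidates in a directed graph.

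A \emph{node} $w$ consists of a point $x_w$ and a $1$-Lipschitz function $\phi_w$ on triples. It stands for the claim $\phi_w(J(x_w))\le0$. To \emph{create} it, we call $\List(\{x_w\},t)$, join listed triples at distance at most $20\kappa$, and choose a representative in each connected component. The components whose representative satisfies $\phi_w\le1/18$ are numbered $c=1,\dots,\ell_w$, and their representatives are denoted by $z_{w,c}$. For any triple $z$, we set $\Lambda_w(z)=c$ if $z$ is within $10\kappa$ of a member of component $c$, and $\Lambda_w(z)=0$ if there is no such $c$. This is well defined, as distinct components are more than $20\kappa$ apart.

Nodes are \emph{open}, \emph{internal} or \emph{terminal}. They are ordered by date of creation, except that terminal nodes come after all the others. One node is the root. An internal node $w$ has at most one outgoing arc for each label $c\in\{1,\dots,\ell_w\}$, and other nodes have none.

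A labeling $h$ assigns to each node a label $h(w)\in\{0,\dots,\ell_w\}$. It is \emph{admissible} if it is nonzero at the root and if, for every internal $w$ with $h(w)\ne0$, the arc with label $h(w)$ exists and leads to a node where $h$ is nonzero. For a nonempty set $P$ of labelings, $\last(P)$ is the last node at which all members of $P$ are nonzero.

\begin{algorithm}[ht]
\textbf{Initialization}: Choose $x_0$, $\epsilon$, $M$, $\beta$ and integers $\bar K,t\ge1$. Set $\ell=2q$ and $\kappa=1/(720q)$. Call $\List(\{x_0\},t)$.

For each listed triple, with value $a_0$, run the following search with $v=a_0+5\kappa Mr^3$. Create an open root at $x_0$ with $\phi(a,g,H)=(a-v)/(Mr^3)$. Then, for $j=1,\dots,\bar K$:
\begin{enumerate}
\item \textbf{Expansion.} Make each currently open node $w$ internal. For $c=1,\dots,\ell_w$, take the step from $x_w$ with $z_{w,c}$, create a node at the new point, and add an arc with label $c$ from $w$ to it. If the step is final, the new node is terminal, with $\phi=\chi-5/2$. Otherwise it is open, with $\phi(a,g,H)=(a-v+ju)/(Mr^3)$.
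\item \textbf{Consistency.} For each nonempty set $U$ of at most $q$ nodes, call $\List(\{x_w:w\in U\},t)$, and turn each listed $Z$ into the pattern $(\Lambda_w(Z(x_w)))_{w\in U}$. Let $\cH$ be the set of admissible labelings whose restriction to every $U$ is one of these patterns. If $\cH=\emptyset$, abandon the search.
\item \textbf{Shortcuts.} Make $\last(\cH)$ the root. For each arc, with origin $w$ and label $c$, let $P=\{h\in\cH:h(w)=c\}$. Delete the arc if $P=\emptyset$, and redirect it to $\last(P)$ otherwise. Delete the nodes that cannot be reached from the root.
\end{enumerate}
Return the points of the terminal nodes left by the completed searches.
\caption{Descent on a graph of implications ($q$ points per model).}\label{alg:two}
\end{algorithm}

We make two comments on Step 3. First, the nodes $\last(\cH)$ and $\last(P)$ exist, because admissibility makes the old root and the old endpoint of the arc eligible. In particular, arcs always point forward in the order. Secondly, every $h\in\cH$ remains admissible on the new graph.

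\section{Decrease guarantees with arbitrary inaccurate models}\label{sec:decrease}

We first state our assumptions and the properties of the two basic operations. We then bound the expected decrease achieved by Algorithm~\ref{alg:one}, and the size of the graph in Algorithm~\ref{alg:two}.

\subsection{Assumptions and basic properties}

\begin{assumption}\label{as:f}
The function $f$ is bounded below by $f_{\low}$, and $\nabla^2f$ is $M$-Lipschitz continuous.
\end{assumption}

Let $\cF_k$ be the $\sigma$-algebra generated by $\cS_1,\dots,\cS_k$ and by the random seed of the method, if it has one.

\begin{assumption}\label{as:acc}
For every $k$, the event $I_k:=\{|J(x;\cS_k)-J(x)|\le\kappa\text{ for all }x\in Q_k\}$ satisfies $\mathbb{P}(I_k\mid\cF_{k-1})\ge p$.
\end{assumption}

The errors allowed on values, gradients and Hessians are of order $\epsilon^{3/2}$, $\epsilon$ and $\epsilon^{1/2}$, as in~\cite{BDKKR}. Nothing is assumed outside $I_k$.

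As an example, suppose that, given the past, a sample is ``clean'' with probability at least $p_0$ and arbitrary otherwise. If a clean sample is inaccurate at any given point with probability at most $1/(2q)$, a union bound yields Assumption~\ref{as:acc} with $p=p_0/2$.

\begin{definition}\label{def:stat}
A point $x$ is \emph{stationary} if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{M\epsilon}$. We denote by $T_\epsilon$ the first $k$ such that $Q_k$ contains a stationary point.
\end{definition}

Any $x$ with $\chi(J(x))\le3$ is stationary. The tolerances $(\epsilon,\epsilon^{1/2})$ are obtained by replacing $\epsilon$ with $\epsilon/\max\{1,M\}$. In all our upper bounds, the parameters satisfy
\begin{equation}\label{eq:beta}
p>\frac1{\ell+1},\qquad \beta\ge 2p\Big(p-\frac1{\ell+1}\Big)^{-2}.
\end{equation}
We say that a call to $\List$ \emph{succeeds} if it returns a report within distance $5\kappa$ of $J$. The next two lemmas use standard arguments, and are proved in the appendix.

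\begin{lemma}\label{lem:list}
A list has at most $\ell$ elements. Under Assumption~\ref{as:acc} and~\eqref{eq:beta}, a call to $\List(Q,t)$ succeeds with probability at least $1-e^{-t}$, conditionally on the past.
\end{lemma}

\begin{lemma}\label{lem:step}
Let Assumption~\ref{as:f} hold, and let $x^+$ result from the step from $x$ with a triple $z$ such that $|z-J(x)|\le1/18$. If the step is final, then $\chi(J(x^+))\le5/2$. Otherwise, $f(x^+)\le f(x)-Mr^3/4$.
\end{lemma}

\subsection{An expected decrease result}

A round returns between $1$ and $\ell$ points, so Algorithm~\ref{alg:one} evaluates each model at no more than $2\ell$ points. For a finite set $X$, we write $f(X):=\min_{x\in X}f(x)$.

\begin{theorem}\label{th:decrease}
Let Assumptions~\ref{as:f} and~\ref{as:acc} and condition~\eqref{eq:beta} hold. A call $X'=\Desc_\nu(X)$ takes fewer than $16\beta2^\nu$ iterations. Moreover, there is a random variable $G_\nu\in[0,2^\nu]$ such that:
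\begin{enumerate}
\item[(i)] conditionally on the past, $\E[G_\nu]\ge\frac{15}{16}2^\nu$;
\item[(ii)] if $G_\nu>0$ and no round of the call returns a stationary point, then $f(X')\le f(X)-uG_\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
The number of iterations satisfies $N_0=4\beta$ and $N_\nu=2N_{\nu-1}+2\beta(\nu+4)$. Hence
\[
2^{-\nu}N_\nu<4\beta+2\beta\sum_{j\ge1}(j+4)2^{-j}=16\beta.
\]

Call a round successful if its call to $\List$ succeeds. Let $G_0$ be the indicator that the single round of $\Desc_0$ is successful. For $\nu\ge1$, let $G'$ and $G''$ be the variables of the two recursive calls. Set $G_\nu=G'+G''$ if both rounds with parameter $\nu+4$ are successful, and $G_\nu=0$ otherwise. By Lemma~\ref{lem:list}, conditionally on the past,
\[
\E[G_0]\ge1-e^{-4},\qquad \E[G_\nu]\ge\E[G']+\E[G'']-2^\nu\cdot2e^{-\nu-4}.
\]
By induction, $2^{-\nu}\E[G_\nu]\ge1-e^{-4}\big(1+\frac{2}{e-1}\big)\ge\frac{15}{16}$, which is (i).

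For (ii), consider a successful round on a set $Q$ that returns no stationary point. Its list contains a report within $5\kappa=1/18$ of $J$. The point $x$ chosen by this report satisfies $f(x)\le f(Q)+Mr^3/9$. By Lemma~\ref{lem:step}, the step from $x$ is not final, and
\begin{equation}\label{eq:round}
f(\Round(Q,t))\le f(Q)+\tfrac19Mr^3-\tfrac14Mr^3\le f(Q)-u.
\end{equation}
This proves (ii) for $\nu=0$.

Let $\nu\ge1$ and $G_\nu>0$. After the first recursive call, $f(X\cup Y)\le f(X)-uG'$. This is obvious if $G'=0$, and is the induction hypothesis otherwise. The round that follows is successful, so by~\eqref{eq:round} the first pass lowers $f(X)$ by at least $uG'$. In the same way, the second pass lowers it by at least $uG''$.
\end{proof}

\subsection{Control of the graph of implications}

The \emph{true label} of a node is $h^*(w):=\Lambda_w(J(x_w))$. The first lemma says that all sufficiently accurate reports agree on it.

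\begin{lemma}\label{lem:label}
Suppose that the call to $\List$ that created $w$ succeeded.
\begin{enumerate}
\item[(a)] If $|z-J(x_w)|\le5\kappa$, then $\Lambda_w(z)=h^*(w)$.
\item[(b)] If $\phi_w(J(x_w))\le0$, then $h^*(w)\ne0$.
\item[(c)] If $h^*(w)=c\ne0$, then $|z_{w,c}-J(x_w)|\le1/18$ and $\phi_w(J(x_w))\le1/9$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z^*$ be a listed triple within $5\kappa$ of $J(x_w)$, and let $C$ be its component. Any $z$ as in (a), including $J(x_w)$, is within $10\kappa$ of $z^*$, hence more than $10\kappa$ away from the other components. So $\Lambda_w(z)$ is the number of $C$, or $0$ if $C$ is not numbered. This proves (a). The representative of $C$ is within $5\kappa+20\kappa(\ell-1)\le1/18$ of $J(x_w)$. Since $\phi_w$ is $1$-Lipschitz, (b) and (c) follow.
\end{proof}

The next lemma is where the value $2q+1$ comes from. It holds for every realization, whether or not the calls succeed.

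\begin{lemma}\label{lem:size}
After Step 3 of Algorithm~\ref{alg:two}, every directed path has at most $16^q$ nodes. Consequently, the graph has at most $W_q:=(2q)^{16^q}$ nodes.
\end{lemma}

\begin{proof}
The second claim follows from the first, since all nodes are reachable from the root and have at most $2q$ outgoing arcs.

Suppose that $w_1,\dots,w_d$ is a path with $d>16^q$ and arc labels $c_1,\dots,c_{d-1}$. Let
\[
A_i:=\{h\in\cH:h(w_i)=c_i\},\qquad B_i:=\{h\in\cH:h(w_i)\neq0\}.
\]
Since $w_{i+1}=\last(A_i)$ and arcs point forward,
\begin{equation}\label{eq:chain}
A_i\subset B_{i+1}\quad(i<d),\qquad A_i\not\subset B_{j+1}\quad(i<j<d).
\end{equation}
A set $U$ of nodes partitions $\cH$ into \emph{cells}, according to the restriction to $U$. If $|U|\le q$, there are at most $\ell=2q$ cells, by Step 2. We claim that if $|U|<q$, adding a suitable node to $U$ raises the number of cells by at least two. Applying this $q$ times from $U=\emptyset$ produces at least $2q+1$ cells, a contradiction.

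Suppose that the claim fails for some $U$. Then the label of each $w_i$ is nonconstant on at most one cell, where it takes exactly two values. Let $\bar A_i$ be the union of the cells that meet $A_i$, and call $i<d$ \emph{exceptional} if $\bar A_i\subset B_{i+1}$.

If $i<j$ are exceptional and $\bar A_i=\bar A_j$, then $A_i\subset B_{j+1}$, contrary to~\eqref{eq:chain}. There are at most $4^q$ unions of cells, hence at most $4^q$ exceptional indices.

If $i$ is not exceptional, some cell $E_i$ meets both $A_i$ and the complement of $B_{i+1}$. As $A_i\subset B_{i+1}$, the label of $w_i$ takes on $E_i$ the value $c_i$ and another value. For the same reason, the label of $w_{i+1}$ takes on $E_i$ the value $0$ and a nonzero value. Suppose that $i+1<d$ is not exceptional either. Then the label of $w_{i+1}$ is nonconstant on both $E_i$ and $E_{i+1}$. So these are the same cell $E$, and the two values taken there are $0$ and $c_{i+1}$. It follows that
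\[
A_i\cap E\subset B_{i+1}\cap E=A_{i+1}\cap E.
\]

Along a run of consecutive nonexceptional indices, the cell $E$ is therefore fixed and the sets $A_i\cap E$ are nondecreasing. Each $A_i\setminus E$ is a union of the other cells, and there are at most $4^q/2$ such unions. If $A_i\setminus E=A_j\setminus E$ for some $i<j$ in the run, then $A_i\subset A_j\subset B_{j+1}$, again contrary to~\eqref{eq:chain}. So a run has length at most $4^q/2$.

The exceptional indices separate at most $4^q+1$ runs. Hence $d\le1+4^q+(4^q+1)4^q/2\le16^q$, which contradicts the choice of the path and proves the claim.
\end{proof}

\section{Convergence rates and matching thresholds}\label{sec:wcc}

We now bound $T_\epsilon$ in terms of
\[
K:=\Big\lfloor\frac{f(x_0)-f_{\low}}{u}\Big\rfloor+1\le216\sqrt M\,(f(x_0)-f_{\low})\,\epsilon^{-3/2}+1 .
\]
By this definition, no point has a value $f(x)\le f(x_0)-Ku$.

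\subsection{Bounds on the expected number of iterations}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:f} and condition~\eqref{eq:beta} hold, and let Assumption~\ref{as:acc} hold with $q=2\ell$ and $\kappa=1/90$. Then Algorithm~\ref{alg:one} satisfies $\E[T_\epsilon]\le150\beta K$. In particular, for every $p\in(0,1]$, the choice $\ell=\lfloor2/p\rfloor$, $\beta=\lceil8/p\rceil$ uses $q\le4/p$ points per model and gives
\[
\E[T_\epsilon]\le\frac{1350\,K}{p}=\mathcal{O}\Big(\frac{1+\sqrt M\,(f(x_0)-f_{\low})\,\epsilon^{-3/2}}{p}\Big).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:decrease}, pass $\nu$ of the main loop takes at most $16\beta2^\nu$ iterations. The output of each round belongs to the set $Q_k$ of the next iteration, within the same pass.

Let $\nu_*$ be the least $\nu$ with $2^\nu\ge2K$, so that $2^{\nu_*}<4K$, and consider a pass $\nu\ge\nu_*$. Markov's inequality for $2^\nu-G_\nu$ shows that $G_\nu\ge2^{\nu-1}\ge K$ with conditional probability at least $7/8$. On this event, some round returns a stationary point, since otherwise $f(X)\le f(x_0)-Ku$. So pass $\nu_*+j$ begins before a stationary point has been evaluated with probability at most $8^{-j}$, and
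\[
\E[T_\epsilon]\le16\beta\,2^{\nu_*}\Big(2+\sum_{j\ge1}4^{-j}\Big)\le150\beta K.
\]
If $\ell=\lfloor2/p\rfloor$, then $p-1/(\ell+1)>p/2$. Thus $\beta=\lceil8/p\rceil\le9/p$ satisfies~\eqref{eq:beta}.
\end{proof}

Our second theorem reaches the exact threshold and provides a stopping rule. Let $C_q:=5q(3qW_q)^q$.

\begin{theorem}\label{th:threshold}
Let $q\ge1$ and $p>1/(2q+1)$. Let Assumption~\ref{as:f} hold, let Assumption~\ref{as:acc} hold with $\kappa=1/(720q)$, and let $\beta$ satisfy~\eqref{eq:beta} with $\ell=2q$.
\begin{enumerate}
\item[(i)] For $\zeta\in(0,1)$ and $t=\lceil\ln(C_q\bar K/\zeta)\rceil$, Algorithm~\ref{alg:two} performs at most $\beta C_q\bar Kt$ iterations and returns at most $2qW_q$ points. If $\bar K\ge K+1$, one of them is stationary with probability at least $1-\zeta$.
\item[(ii)] If the algorithm is run with $\zeta=1/8$ and $\bar K=1,2,4,\dots$ in turn, then
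\[
\E[T_\epsilon]\le6\beta C_qK\,\lceil\ln(16C_qK)\rceil .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:size}, each stage $j$ of a search involves at most $(2q+1)W_q\le3qW_q$ nodes. It makes at most $2(3qW_q)^q$ calls to $\List$, counting the creation of the root in the first stage. There are at most $2q$ searches and one initial call, hence at most $C_q\bar K$ calls in all. This gives the bound on iterations, and Lemma~\ref{lem:size} gives the bound on the output.

By Lemma~\ref{lem:list}, all calls succeed with probability at least $1-\zeta$. Assume that they do. Then one search has
\[
f(x_0)\le v\le f(x_0)+10\kappa Mr^3\le f(x_0)+\tfrac1{72}Mr^3 .
\]
We show by induction that $h^*$ stays admissible during this search. At the start, this is Lemma~\ref{lem:label}(b).

In stage $j$, let $w$ be a node being expanded, with $h^*(w)=c\ne0$. By Lemma~\ref{lem:label}(c), Lemma~\ref{lem:step} applies to the step with $z_{w,c}$, and $f(x_w)\le v-(j-1)u+Mr^3/9$. Let $w'$ be the node created by this step. If the step is final, then $\chi(J(x_{w'}))\le5/2$. Otherwise,
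\[
f(x_{w'})\le v-(j-1)u+\tfrac19Mr^3-\tfrac14Mr^3\le v-ju .
\]
In both cases $\phi_{w'}(J(x_{w'}))\le0$, so $h^*(w')\ne0$. Thus $h^*$ is admissible after Step 1. By Lemma~\ref{lem:label}(a), its restriction to each set $U$ is among the patterns of Step 2. Hence $h^*\in\cH$, the search is not abandoned, and $h^*$ is admissible after Step 3.

At the end of the search, follow the true labels from the root. This leads to an open or terminal node $w$ with $h^*(w)\ne0$. If $w$ were open, Lemma~\ref{lem:label}(c) would give
\[
f(x_w)\le v-\bar Ku+\tfrac19Mr^3\le f(x_0)-(\bar K-1)u,
\]
which is impossible for $\bar K\ge K+1$. So $w$ is terminal, and $\chi(J(x_w))\le5/2+1/9<3$.

(ii) Each returned point belonged to some $Q_k$ when its node was created. Let $N_j:=\beta C_q2^j\lceil\ln(8C_q2^j)\rceil$ be the bound on the length of the run with $\bar K=2^j$. It satisfies $2N_j\le N_{j+1}\le4N_j$. Let $j_*$ be the least $j$ with $2^j\ge K+1$, so that $2^{j_*}\le2K$. Part (i) holds conditionally on the earlier runs. Therefore
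\[
\E[T_\epsilon]\le N_{j_*}\Big(2+\sum_{i\ge1}(4/8)^i\Big)=3N_{j_*},
\]
which gives the result.
\end{proof}

Knowing $M$ and $p$ is not essential. For a given $q$, enumerate the pairs $(M,\beta)$ of powers of two, and run one copy of the algorithm per pair. In cycle $s=1,2,\dots$, let copy $j$ perform one iteration if $j^2$ divides $s$. Its $T$-th iteration then occurs within $2j^2T$ iterations overall. Our proofs use only the conditional bound of Assumption~\ref{as:acc}, so they apply to any copy whose parameters satisfy the hypotheses. The bound on $\E[T_\epsilon]$ for that copy is multiplied by $2j^2$, which does not depend on $\epsilon$.

\subsection{Lower bounds}

To prove lower bounds, we hide a descending valley, a classical device in local minimization~\cite{Vav}. Here the valley follows one branch of a binary tree. The construction is given in the appendix.

\begin{lemma}\label{lem:valley}
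There are absolute constants $\rho,C>0$ with the following property. For every $m\ge1$, there are smooth functions $F_\sigma$ on $\real^{m+1}$, indexed by the words $\sigma\in\{\pm1\}^m$, such that:
\begin{enumerate}
\item[(a)] $F_\sigma(0)-\inf F_\sigma$ and the derivatives of $F_\sigma$ of orders one to three are bounded by $Cm$;
\item[(b)] the sets $\{x:\|\nabla F_\sigma(x)\|<\rho/9\}$ are pairwise disjoint;
\item[(c)] for each $x$ there is a word $\tau(x)$ of length less than $m$ such that, near $x$, the function $F_\sigma$ depends only on whether $\sigma$ begins with $(\tau(x),1)$, with $(\tau(x),-1)$, or with neither.
\end{enumerate}
\end{lemma}

We call problem~\eqref{eq:prob} \emph{normalized} if $f(0)-\inf f\le1$ and the derivatives of orders one to three of every $f_i$ are bounded by $1$.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ such that the following holds for all $q\ge1$ and $\epsilon\le c_0$, with $m=\lfloor c_0/\epsilon\rfloor$. For every method that selects $q$ points per iteration, randomized or not, there are a normalized problem in dimension $m+1$ and a sampling rule such that Assumption~\ref{as:acc} holds with $\kappa=0$ and $p=1/(2q+1)$, and
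\[
\E[T_\epsilon]\ge 2^{m-1}/q .
\]
This remains true if stationarity only means $\|\nabla f(x)\|\le\epsilon$, and if the method is shown the sampled components in full.
\end{theorem}

\begin{proof}
Let $\bar F$ be the mean of the $2^m$ functions of Lemma~\ref{lem:valley}. Problem $\sigma$ has $2^{m+1}$ components: all the functions $F_{\sigma'}$, and $2^m$ copies of $2F_\sigma-\bar F$. We multiply each of them by $18\epsilon/\rho$. The objective is then $(18\epsilon/\rho)F_\sigma$. By (a), the problem is normalized if $c_0$ is small enough. By (b), no point has gradient norm below $2\epsilon$ for two different problems.

Given $Q_k$, we sort the words $\sigma$ into classes. One class contains the words that have no prefix among the $\tau(x)$, $x\in Q_k$. Any other word is classified by the longest such prefix and by the letter that follows it. There are at most $2q+1$ nonempty classes.

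Two words in the same class fall in the same case of (c) at every $x\in Q_k$. This is clear for the first class. For another class, if $\tau(x)$ is longer than the defining prefix, it is a prefix of neither word. If it is not longer, the case is determined by that prefix and the next letter.

The sampling rule picks a nonempty class uniformly at random. It returns the single component $F_{\sigma'}$, where $\sigma'$ is the first word of that class. With probability at least $1/(2q+1)$, this is the class of $\sigma$, and the report is exact on $Q_k$.

The law of the run does not depend on $\sigma$. In $k$ iterations, a run solves at most $qk$ of the $2^m$ problems. The mean of $T_\epsilon$ over $\sigma$ is therefore at least $2^{-m}\sum_{i=1}^{2^m}i/q\ge2^{m-1}/q$, and some $\sigma$ attains this bound in expectation.
\end{proof}

The theorem assumes that $Q_k$ is chosen before the sample is drawn. Suppose instead that the $q$ points are chosen one at a time, using the triples already returned by the current model. By (c), the words then split into at most $3^q$ classes according to the answers they produce. The same proof gives the same lower bound for $p=3^{-q}$.

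\subsection{Comparison with other complexity results}

Theorem~\ref{th:main} has the same dependence on $p$ and $\epsilon$ as~\cite[Theorem 4.3]{BDKKR}. It needs neither~\eqref{eq:fraction} nor bounds on the derivatives of the components. Unlike~\cite{SX1,BBD}, it covers every $p>0$, and unlike~\cite{SX1,BBD,SX2}, it places no moment or tail condition on the function errors. For fixed $q$, the exponent $3/2$ is optimal even with exact evaluations~\cite{CDHS}. By Theorem~\ref{th:lower}, the order $1/p$ of the number of preselected points is optimal too.

The price is accuracy at several points that may be far apart. In~\cite{BDKKR}, accuracy is only required at $x_k$ and $x_{k+1}$. The next result, proved in the appendix, shows that this local requirement does not suffice without a nearly full sample.

\begin{proposition}\label{prop:alas}
There is an absolute constant $c_1>0$ such that, for $N\ge4$, $\epsilon\le c_1/N$ and $m=\lfloor c_1/(N\epsilon)\rfloor$, there are $2^m$ normalized problems with $N$ components and three samples of size $N-3$ with these properties:
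\begin{enumerate}
\item[(a)] the components in the three samples are the same for all problems;
\item[(b)] for each problem and each closed unit ball, one of the three models equals $f$ on that ball;
\item[(c)] the sets $\{x:\|\nabla f(x)\|<2\epsilon\}$ of different problems are disjoint.
\end{enumerate}
\end{proposition}

On a normalized problem, the steps of ALAS have norm at most one~\cite[Lemma 3.4]{BDKKR}. Drawing each sample independently and uniformly among the three thus satisfies the accuracy assumption of~\cite{BDKKR} with $p=1/3$ and zero error. Yet, by the averaging argument above, one of the problems requires $2^{\Omega((1-\pi)/\epsilon)}$ iterates in expectation, where $\pi=1-3/N$ is the sample fraction.

Finally, our bounds count models and not component evaluations. When the algorithm can sample components uniformly, variance reduction is the appropriate tool for the latter count~\cite{SZFR,Wu}, and we claim no improvement on it.

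\section{Conclusion}\label{sec:conc}

Evaluating each sample at several points yields the expected second-order rate $\mathcal{O}(p^{-1}\epsilon^{-3/2})$ for every $p>0$, however bad the inaccurate models are. With $q$ preselected points, the complexity passes from exponential to $\mathcal{O}(\epsilon^{-3/2}\log(1/\epsilon))$ exactly at $p=1/(2q+1)$.

Three questions are left open. We do not know for which $p\le1/(\lfloor q/2\rfloor+1)$ above the threshold the logarithmic factor can be removed. The constant $C_q$ is doubly exponential in $q$, so Algorithm~\ref{alg:two} locates the threshold but is not meant for practical use, and a polynomial constant would be of interest. Lastly, when the points are chosen sequentially, our results only place the threshold between $3^{-q}$ and $1/(2q+1)$.

\appendix
\section{Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:list}}

The balls of radius $2\kappa$ around the listed reports are disjoint, and each contains more than $b/(\ell+1)$ of the $b$ reports. So there are at most $\ell$ of them.

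Let $A$ be the number of iterations of the call for which $I_k$ occurs, and let $\delta=p-1/(\ell+1)$. For $\lambda\ge0$, successive conditioning gives
\[
\E[e^{-\lambda A}]\le\big(1-p(1-e^{-\lambda})\big)^b\le e^{-bp(\lambda-\lambda^2/2)} .
\]
With $\lambda=\delta/p$, Markov's inequality yields $\mathbb{P}(A\le b/(\ell+1))\le e^{-b\delta^2/(2p)}\le e^{-t}$. If $A>b/(\ell+1)$, every accurate report is heavy. By maximality, some listed report is then within $4\kappa$ of an accurate one, hence within $5\kappa$ of $J$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

We follow~\cite[Theorem 3.1]{SZFR}. If $\lambda>Mr$, then $\|s\|=r$, and~\eqref{eq:kkt} gives
\[
g^\top s+\tfrac12s^\top Hs=-\tfrac12s^\top(H+\lambda I)s-\tfrac12\lambda r^2\le-\tfrac12Mr^3 .
\]
Adding the errors on $g$ and $H$ and the Taylor remainder, we obtain
\[
f(x^+)-f(x)\le\big(-\tfrac12+\tfrac1{18}+\tfrac1{36}+\tfrac16\big)Mr^3=-\tfrac14Mr^3 .
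\]
If $\lambda\le Mr$, then $\|g+Hs\|\le Mr^2$ and $H\succeq-MrI$. Hence
\[
\|\nabla f(x^+)\|\le\big(1+\tfrac2{18}+\tfrac12\big)Mr^2,\qquad
\lambda_{\min}(\nabla^2f(x^+))\ge-\big(1+\tfrac1{18}+1\big)Mr,
\]
so that $\chi(J(x^+))\le5/2$. \qed

\subsection{Proof of Lemma~\ref{lem:valley}}

Fix a smooth function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\theta'\le2$ on $(0,1)$. Write $x=(\xi,y)\in\real\times\real^m$, and let
\[
D(x):=\sqrt{1+\|x\|^2},\qquad \psi(y):=1-\theta(\|y\|^2).
\]
Let $\mu>0$ be the minimum of $\|\nabla\psi\|$ on $\{1/8\le\psi\le3/4\}$, and let $\rho\in(0,1)$ be the radius at which $\psi=1/8$. Neither depends on $m$. With $\xi_*:=16(m+1)$, define
\[
\alpha(\xi):=\frac2\mu\,\theta(\xi+2)+2\int_{-\infty}^{\xi}\theta(s+2)\,\theta(\xi_*+1-s)\,ds .
\]
This function is nonnegative, nondecreasing and $\mathcal{O}(m)$, and its first three derivatives are $\mathcal{O}(1)$. On $[-1,\xi_*]$, we have $\alpha\ge2/\mu$ and $\alpha'=2$. For a word $\tau$ of length $j\le m$, set
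\[
\gamma_\tau(\xi):=\sum_{i=1}^j2\tau_i\,\theta\Big(\frac{\xi-16i}{8}\Big)e_i,\qquad
\Psi_\tau(x):=\alpha(\xi)\,\psi(y-\gamma_\tau(\xi)),
\]
where $e_i$ is the $i$-th coordinate vector. Coordinate $i$ of $\gamma_\tau$ moves only for $\xi\in[16i,16i+8]$. Hence $\gamma_\tau=0$ for $\xi\le16$, and $\|\gamma_\tau'\|\le1/2$. We define $F_\sigma:=D-\Psi_\sigma$.

(a) The first three derivatives of $D$, $\psi$ and $\gamma_\sigma$ are bounded independently of $m$, and $F_\sigma(0)-\inf F_\sigma\le\sup\alpha$.

(b) We show that $\|\nabla F_\sigma\|\ge\rho/9$ outside $\{\xi>\xi_*,\ \|y-2\sigma\|<1\}$. These sets are pairwise disjoint.

If $\|y-\gamma_\sigma(\xi)\|\ge1$, then $\|x\|\ge1$ and $\|\nabla F_\sigma\|=\|\nabla D\|\ge1/\sqrt2$. Assume from now on that $\|y-\gamma_\sigma(\xi)\|<1$. If $\xi\le-1$, then $\partial_\xi F_\sigma\le\xi/\sqrt{2+\xi^2}\le-1/\sqrt3$.

There remains $\xi\in[-1,\xi_*]$. Write $\psi$ for $\psi(y-\gamma_\sigma(\xi))$, and let $V=(1,\gamma_\sigma'(\xi))$. Then $\|V\|\le9/8$ and $V^\top\nabla F_\sigma=V^\top\nabla D-2\psi$.

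\textbf{Case 1:} $\psi\ge3/4$. Then $V^\top\nabla F_\sigma\le9/8-3/2$, so $\|\nabla F_\sigma\|\ge1/3$.

\textbf{Case 2:} $1/8\le\psi\le3/4$. Then $\|\nabla_yF_\sigma\|\ge\alpha\mu-1\ge1$.

\textbf{Case 3:} $\psi\le1/8$ and $\xi\le8$. Here $\gamma_\sigma=0$, $\rho\le\|y\|<1$ and $D\le9$. Since $\psi$ is radially nonincreasing, $y^\top\nabla_yF_\sigma\ge\|y\|^2/D$. Thus $\|\nabla F_\sigma\|\ge\rho/9$.

\textbf{Case 4:} $\psi\le1/8$ and $\xi\ge8$. Here $\|y\|\le\xi/2-3$, so $D\le9\xi/8$ and $V^\top\nabla D\ge(3\xi/4)/D\ge2/3$. Hence $V^\top\nabla F_\sigma\ge5/12$ and $\|\nabla F_\sigma\|\ge1/3$.

(c) Let $j=\min\{m,\max\{1,\lfloor\xi/16\rfloor\}\}$, and let $\tau(x)$ list the signs of $y_1,\dots,y_{j-1}$, counting zero as positive. Near $\xi$, the curve $\gamma_\sigma$ depends only on $\sigma_1,\dots,\sigma_j$, and its coordinates $i<j$ equal $2\sigma_i$. If $\tau(x)$ is not a prefix of $\sigma$, then $\|y-\gamma_\sigma(\xi)\|\ge2$, so $F_\sigma=D$ near $x$. Otherwise, $F_\sigma$ is determined near $x$ by $\sigma_j$. \qed

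\subsection{Proof of Proposition~\ref{prop:alas}}

We keep the notation of the previous proof. Let $b_1=1$, $b_{m+1}=0$, and $b_j(\xi)=\theta(\xi-16j+4)$ for $2\le j\le m$. Set $\omega_j=b_j-b_{j+1}$ for $j\le m$, and $\omega_{m+1}=0$. Define
\[
\Phi^0:=0,\qquad \Phi^{\pm1}(x):=\sum_{j=1}^m\omega_j(\xi)\sum_{\tau\in\{\pm1\}^{j-1}}\Psi_{(\tau,\pm1)}(x).
\]
On the support of $\omega_j$, the terms of the inner sum have disjoint supports. So the first three derivatives of $\Phi^{\pm1}$ are $\mathcal{O}(m)$.

We claim that on any closed ball of radius $1/2$, $\Psi_\sigma$ equals one of these three functions. If $\|y-\gamma_\sigma(\xi)\|\ge1$ on the whole ball, it equals $\Phi^0$. Otherwise, $\|y-\gamma_\sigma(\xi)\|<1+9/8<3$ on the whole ball. The values of $\xi$ on the ball lie in one interval $[16j-2,16j+16]$, where the intervals for $j=1$ and $j=m$ are extended to $-\infty$ and $+\infty$. On that interval, $\omega_j+\omega_{j+1}=1$ and the other weights vanish.

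Consider the terms of $\Phi^{\sigma_j}$ that have nonzero weight at a point of the ball. If $\tau$ is not a prefix of $\sigma$, the curve of the term differs from $\gamma_\sigma(\xi)$ by $4$ in some coordinate, so the term vanishes. If $\tau$ is a prefix of $\sigma$, the curve equals $\gamma_\sigma(\xi)$, because the coordinates beyond $j$ have not yet moved. Hence $\Phi^{\sigma_j}=\Psi_\sigma$ on the ball.

Problem $\sigma$ has the components
\[
f_i=D-(N-3)\Phi^{i-2}\ \ (i\le3),\qquad f_4=D-N\Psi_\sigma+(N-3)(\Phi^{1}+\Phi^{-1}),\qquad f_i=D\ \ (i\ge5).
\]
Their mean is $F_\sigma$. For $i\le3$, the sample $\{i\}\cup\{5,\dots,N\}$ has size $N-3$ and model $D-\Phi^{i-2}$, and its components do not depend on $\sigma$. Finally, replace each $f_i(x)$ by $(36\epsilon/\rho)f_i(x/2)$. The claim gives (b), and Lemma~\ref{lem:valley}(b) gives (c). All derivative bounds and the initial gap are $\mathcal{O}(Nm\epsilon)$, so the problems are normalized if $c_1$ is small enough. \qed

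\end{document}
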